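\documentclass[a4paper]{article}
\usepackage[margin=3.2cm]{geometry}
\usepackage{amsmath,amssymb,bm,natbib}

\newtheorem{theorem}{\normalfont\scshape Theorem}
\newtheorem{corollary}{\normalfont\scshape Corollary}
\newtheorem{lemma}{\normalfont\scshape Lemma}
\newtheorem{remark}{\normalfont\scshape Remark}

\DeclareMathOperator{\Var}{var}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ggc}{\textsc{ggc}}
\newcommand{\mpar}{\textsc{mpar}}
\newcommand{\garch}{\textsc{garch}}

\begin{document}

\title{The marginal distributions of multivariate gamma autoregressive models are generalized gamma convolutions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study multivariate periodic autoregressive models with non-negative coefficients and conditionally independent gamma responses. For any dimension, lag orders and period, every finite non-negative linear combination of the observations is shown to be a generalized gamma convolution, hence infinitely divisible and unimodal. This holds for predictive distributions and, if the intercepts are positive, for every periodically stationary solution. No moments are required. The gamma innovations may be replaced by any independent generalized gamma convolutions, which covers Gaussian and Student \garch{} processes of all orders and directed polymers with lognormal weights. The result extends Bondesson's theorem on products of independent variables to sums over the paths of an arbitrary finite directed acyclic graph. When variances are finite, it implies that the moment-matched gamma approximation never overstates the expected squared excess over a threshold, and the integrated error is a function of three moments. The exact result fails for the negative binomial endemic--epidemic model. If that model is stationary in the mean, however, each under-reported count lies within an explicit total variation distance, proportional to the reporting probability, of an infinitely divisible unimodal law.
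\end{abstract}

\section{Introduction}

Autoregressive models with a linear conditional mean are a standard description of non-negative time series. Examples are the endemic--epidemic model for infectious disease counts \citep{Held2005} and the \garch{} and multiplicative error models of econometrics \citep{Bollerslev1986, Engle2002}. \citet{Bracher2017} formulated a multivariate periodic class of such models and computed its unconditional first and second moments. To get from moments to distributions they used a negative binomial law with matching mean and variance, a step supported by simulation. This raises two questions. Do the true distributions have a regular shape at all, and in which direction does the approximation err?

In this article we answer both questions for the gamma member of the class, which is also the limit of the negative binomial member for large counts. Every marginal distribution, and the distribution of every total over units and weeks, is a \textit{generalized gamma convolution} (\ggc), that is, a limit of sums of independent gamma variables. Such laws are infinitely divisible and unimodal, and the moment-matched gamma law is extremal among those with a given mean and variance. The closest earlier result is the theorem of \citet{Bondesson2015} that a product of independent \ggc{}s is a \ggc. It settles the univariate model of order one. With a second lag or a second coupled unit, the conditional mean is a sum of dependent terms and the theorem no longer applies. We remove this restriction by finding a property of random vectors which is preserved by every step of the autoregression, whatever the dependence between coordinates. The argument also gives a new proof of Bondesson's theorem.

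Section \ref{sec:model} defines the model and reviews related work. The distributional results are in Section \ref{sec:properties}. Section \ref{sec:application} transfers them, with an error bound, to the endemic--epidemic model, and Section \ref{sec:conclusion} discusses their scope. All proofs are given in the Appendix.

\section{The multivariate periodic autoregressive model}
\label{sec:model}

Following \citet{Bracher2017}, an $\mpar(G,Q,R)$ process $\mathbf{Y}_t=(Y_{1t},\dots,Y_{Gt})$ has conditional mean
\begin{equation}
\bm{\lambda}_t=\bm{\nu}_t+\sum_{q=1}^Q\bm{\phi}_{qt}\mathbf{Y}_{t-q}+\sum_{r=1}^R\bm{\kappa}_{rt}\bm{\lambda}_{t-r},
\label{eq:mean}
\end{equation}
where the vectors $\bm{\nu}_t$ and the $G\times G$ matrices $\bm{\phi}_{qt},\bm{\kappa}_{rt}$ have non-negative entries and period $L$. In the gamma model the $Y_{gt}$ are conditionally independent given the past, with mean $\lambda_{gt}$ and shape $\psi_{gt}$. Equivalently,
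\begin{equation}
Y_{gt}=\eps_{gt}\lambda_{gt},\qquad \eps_{gt}\text{ independent across }g\text{ and }t,
\label{eq:response}
\end{equation}
with gamma innovations $\eps_{gt}$ of mean one and shape $\psi_{gt}$. We allow the $\eps_{gt}$ to be arbitrary \ggc{}s. Table \ref{tab:innovations} lists the main examples.

\begin{table}[h]
\caption{Innovations which are generalized gamma convolutions}
\label{tab:innovations}
\begin{center}
\begin{tabular}{ll}
Law of $\eps$ & Model\\
\hline
gamma & gamma \mpar{} and multiplicative error models\\
$\chi^2_1$ & squared returns of Gaussian \garch{}\\
scaled $F_{1,d}$ & squared returns of Student \garch{}\\
lognormal & directed polymer with Gaussian disorder\\
inverse gamma & log-gamma polymer \citep{Seppalainen2012}
\end{tabular}
\end{center}
{\footnotesize The lognormal case is due to \citet{Thorin1977}. See \citet{Bondesson1992} for the others and for many more.}
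\end{table}

Work on higher order models of this type has concentrated on existence \citep{Bougerol1992}, moments and tails \citep{Basrak2002}. Some information on shape comes from the theory of scale mixtures. By \citet{Kristiansen1994}, a single $Y_{gt}$ is infinitely divisible if $\psi_{gt}\leq2$, whatever the law of $\lambda_{gt}$. This does not cover sums or conditional means, nor dispersion parameters such as the values $10.0$ and $26.0$ estimated by \citet{Bracher2017}. \citet{Behme2017} give further conditions for a gamma scale mixture to be a \ggc. For Poisson mixtures, \citet{DeSalvo2026} bounds the error of negative binomial approximation by a distance between the mixing law and a gamma law. Both approaches need information on the mixing law, which is the unknown quantity here.

\section{Distributional properties}
\label{sec:properties}

\subsection{Definitions and notation}

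A non-negative random variable $X$ is a \ggc{} if its law is a weak limit of laws of finite sums of independent gamma variables. Constants are included. We use the following standard facts \citep[Chapter 3]{Bondesson1992}.

\begin{itemize}
\item[(G1)] The class is closed under positive scaling and weak limits.
\item[(G2)] $X$ is a \ggc{} if and only if there is a measure $\rho$ on $[0,\infty)$ such that
\begin{equation}
-\log E(e^{-sX})=\int\frac{\log(1+s\tau)}{\tau}\,\rho(d\tau),\qquad s>0,
\label{eq:thorin}
\end{equation}
where the integrand equals $s$ at $\tau=0$. A gamma variable with mean $\mu$ and scale $\tau$ corresponds to $\rho=\mu\delta_\tau$.
\item[(G3)] $X$ is a \ggc{} if and only if its Laplace transform extends to a zero-free holomorphic function $\LL$ on $\mathbb{C}\setminus(-\infty,0]$ with $\im\{-\LL'(s)/\LL(s)\}\leq0$ for $\im s>0$.
\item[(G4)] A \ggc{} is self-decomposable and thus infinitely divisible. If it is not constant, it has a unimodal density (\citealp{Yamazato1978}; \citealp[Theorem 27.13]{Sato1999}).
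\end{itemize}

Let $\HH=\{z\in\mathbb{C}:\re z>0\}$. For a random vector $\mathbf{X}\in[0,\infty)^n$ and $\mathbf{z}\in\HH^n$ put
$$
F(\mathbf{z})=E\{\exp(-\mathbf{z}^\top\mathbf{X})\},\qquad m_i(\mathbf{z})=-\frac{\partial_iF(\mathbf{z})}{F(\mathbf{z})}.
$$
We say that $\mathbf{X}$ belongs to the \textit{half-plane class} $\PP$ if $F$ has no zeros in $\HH^n$ and $\re m_i\geq0$ on $\HH^n$ for all $i$. For real $\mathbf{z}$, $m_i(\mathbf{z})$ is the mean of $X_i$ after exponential tilting. The definition asks that these means stay in the right half-plane when the tilt is complex.

We proceed in three steps. We first establish closure properties of $\PP$, then apply them to recursive systems including \eqref{eq:mean}--\eqref{eq:response}, and finally compare the resulting laws with their gamma approximations.

\subsection{Closure properties of the half-plane class}

\begin{theorem}
\label{thm:closure}
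The class $\PP$ is closed under
\begin{itemize}
\item[(a)] weak limits;
\item[(b)] linear maps $\mathbf{X}\mapsto\mathbf{B}\mathbf{X}$, where $\mathbf{B}$ is a matrix with non-negative entries;
\item[(c)] the map $(X_1,X_2,\dots,X_n)\mapsto(\eps X_1,X_2,\dots,X_n)$, where $\eps$ is a \ggc{} independent of $\mathbf{X}$.
\end{itemize}
\end{theorem}

The substance is in (c), where $X_1$ may depend on the other coordinates in any way that $\PP$ allows. The new Laplace transform is an average of complex numbers, and one has to show that cancellation can neither make it vanish nor move the tilted means out of the half-plane. We do so by a maximum principle. It was suggested by the complex Langevin method \citep{Parisi1983}, in which a complex weight is represented by a diffusion that is sometimes confined to a strip \citep{Aarts2013}. The strategy of carrying a half-plane property through a sequence of elementary operations goes back to \citet{Heilmann1972} and \citet{Lieb1981}.

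\subsection{Results for arbitrary $G$, $Q$ and $R$}

\begin{theorem}
\label{thm:dag}
Let $\eps_1,\dots,\eps_n$ be independent \ggc{}s and let $\nu_v$ and $\phi_{vu}$ be non-negative constants. Define
\begin{equation}
X_v=\eps_v\Big(\nu_v+\sum_{u<v}\phi_{vu}X_u\Big),\qquad v=1,\dots,n.
\label{eq:dag}
\end{equation}
Then $\sum_vc_vX_v$ is a \ggc{} for all $c_1,\dots,c_n\geq0$.
\end{theorem}

Expanding \eqref{eq:dag} writes $\sum_vc_vX_v$ as a sum over the paths of a directed acyclic graph, each path contributing a multiple of the product of its $\eps_v$. A single edge gives the product theorem of \citet{Bondesson2015}, which our proof does not use. Iterating that theorem reaches the expressions which can be written with sums and products so that each $\eps_v$ occurs once. Already $\eps_1\eps_3+\eps_1\eps_4+\eps_2\eps_4$ is not of this kind.

\begin{theorem}
\label{thm:mpar}
Consider model \eqref{eq:mean}--\eqref{eq:response} with any $G,Q,R,L$ and \ggc{} innovations. Assume that either
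\begin{itemize}
\item[(a)] the process is started from fixed non-negative values, or
\item[(b)] all $\nu_{gt}>0$ and $\{(\mathbf{Y}_t,\bm{\lambda}_t);t\in\mathbb{Z}\}$ is a solution whose law is invariant under time shifts by $L$.
\end{itemize}
Then every finite linear combination of the $Y_{gt}$ and $\lambda_{gt}$ with non-negative coefficients is a \ggc. In particular it is infinitely divisible and, unless constant, has a unimodal density.
\end{theorem}

Case (a) covers forecasts at all horizons, and case (b) covers the unconditional distributions. Regional totals and totals over a season are included. The means may be infinite in (b). Coupling and seasonal forcing can thus be arbitrarily strong without ever producing a second mode. For $G=Q=R=1$ one has $\lambda_t=\nu_t+(\phi_t\eps_{t-1}+\kappa_t)\lambda_{t-1}$ with independent factors, so that the statement for $\lambda_t$ and $Y_t$ already follows from \citet{Bondesson2015}.

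\begin{corollary}
\label{cor:garch}
Let $r_t=\sigma_t\eta_t$ be a strictly stationary \garch$(p,q)$ process with positive intercept, non-negative coefficients and independent Gaussian or Student innovations $\eta_t$. Then $\sigma_t^2$, $\sum_{t=1}^T\sigma_t^2$ and $\sum_{t=1}^Tr_t^2$ are \ggc{}s, and $r_t$ is self-decomposable, hence infinitely divisible.
\end{corollary}

\begin{remark}
\label{rem:joint}
\normalfont The joint law need not be infinitely divisible. Let $X_1,X_2,\eps$ be independent gamma variables and $X_3=\eps(\nu+X_1+X_2)$. If $(X_1,X_2,X_3)$ had a L\'evy measure $\Pi$, independence of $X_1$ and $X_2$ would give $\int x_1x_2\,d\Pi=0$. The joint cumulant of $(X_1,X_2,X_3,X_3)$, which equals $\int x_1x_2x_3^2\,d\Pi$, would then vanish. Its actual value is $2\Var(\eps)\Var(X_1)\Var(X_2)>0$. The multivariate \ggc{}s of \citet{PerezAbreu2014} are infinitely divisible as vectors and therefore cannot take the place of $\PP$.
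\end{remark}

\subsection{Comparison with the moment-matched gamma distribution}

Write $k_j$ for the $j$th cumulant of a non-negative variable, with $k_j=\infty$ if the $j$th moment is infinite, and let $x_+=\max(x,0)$.

\begin{theorem}
\label{thm:approx}
Let $X$ be a \ggc{}, for instance any of the combinations in Theorem \ref{thm:mpar}, with mean $\mu$ and variance $0<\sigma^2<\infty$. Let $X^*$ be gamma distributed with the same mean and variance, and put $\Delta=k_3(X)-2\sigma^4/\mu$.
\begin{itemize}
\item[(a)] $k_j(X)\geq k_j(X^*)$ for all $j\geq3$. In particular $\Delta\geq0$, with equality only if $X$ is gamma distributed.
\item[(b)] $E\{h(X)\}\geq E\{h(X^*)\}$ whenever $h'$ is convex and Lipschitz. In particular
\begin{equation}
D(u)=E\{(X-u)_+^2\}-E\{(X^*-u)_+^2\}\geq0\ \text{ for all }u,\qquad\int_0^\infty D(u)\,du=\frac{\Delta}{3}.
\label{eq:excess}
\end{equation}
\item[(c)] If $\Delta<\infty$ and $h'''$ is continuous and bounded, then $|E\{h(X)\}-E\{h(X^*)\}|\leq\Delta\sup|h'''|/6$.
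\end{itemize}
\end{theorem}

The error of the two-moment approximation therefore has a fixed sign in the sense of the 3-convex order \citep{Denuit1998}, and a single further moment measures its total size. Neither statement depends on $G,Q,R$ or $L$. For $X=Y_{gt}$ in the gamma model, $\Delta>0$ unless $\lambda_{gt}$ is constant. Indeed, a non-constant \ggc{} $\lambda_{gt}$ is unbounded, so $\eps_{gt}\lambda_{gt}$ has no exponential moments and is not gamma distributed.

\begin{remark}
\normalfont The approximation can be refined. If $E(X^{2n})<\infty$, Gaussian quadrature replaces $\rho$ in \eqref{eq:thorin} by a measure with at most $n$ atoms and the same moments up to order $2n-1$. Hence the first $2n$ moments of $X$ can always be matched by a sum of at most $n$ independent gamma variables and a non-negative constant. Theorem \ref{thm:mpar} thus makes gamma convolution approximations, as developed by \citet{Furman2020} for lognormal sums, available for autoregressive models.
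\end{remark}

\section{Application to time series of infectious disease counts}
\label{sec:application}

\subsection{The endemic--epidemic model with under-reporting}

Now let $\mathbf{Y}_t$ follow \eqref{eq:mean} with conditionally independent negative binomial responses of variance $\lambda_{gt}+\lambda_{gt}^2/\psi_{gt}$. This is the endemic--epidemic model with distributed lags. As in \citet{Bracher2021}, each case is reported independently with probability $\pi_{gt}\in(0,1]$, and we denote the reported count by $\tilde{Y}_{gt}$.

Theorem \ref{thm:mpar} has no exact analogue here. Let $Y_{1t}$ have constant conditional mean $1$ and let $Y_{2t}$ have conditional mean $\nu+20Y_{1,t-1}$. As $\psi\to\infty$ and $\nu\to0$, the probabilities of $Y_{2t}=0,1,20$ tend to values above $0.36$, below $10^{-7}$ and above $0.03$, respectively. So $Y_{2t}$ is not unimodal for large $\psi$ and small $\nu$. The next result bounds such effects of discreteness.

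Let $\mathbf{Z}_t$ be the gamma model with the same parameters $\bm{\nu},\bm{\phi},\bm{\kappa},\psi$, and let $N_{gt}$ be Poisson with mean $\pi_{gt}Z_{gt}$ given $Z_{gt}$. We assume that all $\nu_{gt}>0$ and that the model is periodically stationary in the mean, by which we mean that the means remain bounded when it is started from zero. Both processes are taken in the stationary version obtained by moving this start to the remote past. They share the means $\mu_{gt}$. Finally, let $\varrho_{gt}$ be the increase in $E(Y_{gt})$ caused by one additional case in unit $g'$ at time $s$, summed over all $g'$ and all $s<t$. This number is finite and does not depend on $\bm{\nu}$ or $\psi$.

\subsection{Results}

\begin{theorem}
\label{thm:counts}
Under these assumptions the following statements hold.
\begin{itemize}
\item[(a)] The total variation distance between the laws of $\tilde{Y}_{gt}$ and $N_{gt}$ is at most $\pi_{gt}\varrho_{gt}$. Moreover, the processes can be coupled so that $E|Y_{gt}-Z_{gt}|\leq\{\mu_{gt}(1+\varrho_{gt})\}^{1/2}$.
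\item[(b)] $N_{gt}$ is infinitely divisible and unimodal.
\item[(c)] Suppose that $Z_{gt}$ has finite variance, and let $N^*_{gt}$ be negative binomial with the mean and variance of $N_{gt}$. With $e_j(k)=(k-j)_+(k-j-1)_+$,
$$
E\{e_j(N_{gt})\}\geq E\{e_j(N^*_{gt})\},\qquad j=0,1,2,\dots
$$
These differences sum to $\pi_{gt}^3\Delta/3$, where $\Delta$ is computed for $X=Z_{gt}$.
\end{itemize}
\end{theorem}

For one unit with time-constant parameters, $\varrho=\mathcal{R}/(1-\mathcal{R})$, where $\mathcal{R}=\sum_q\phi_q/(1-\sum_r\kappa_r)$ is the reproduction number. With $\mathcal{R}=0.8$ and $\pi=0.01$ the bound in (a) is $0.04$, at every level of incidence and overdispersion. The bound is uninformative when $\pi_{gt}\varrho_{gt}\geq1$.

Part (a) identifies two regimes in which the gamma model governs the counts. If $\bm{\nu}$ is multiplied by a factor tending to infinity, $Y_{gt}/\mu_{gt}$ converges in law to the \ggc{} $Z_{gt}/\mu_{gt}$, whose law does not depend on the factor. If a common reporting probability $\pi$ tends to zero with $\pi\bm{\nu}$ fixed, the law of $N_{gt}$ stays the same and that of $\tilde{Y}_{gt}$ converges to it. In the setting of (c) the variances converge as well. In this limit the negative binomial approximation of \citet{Bracher2017} thus errs on the low side at every threshold $j$, in the sense of (c). This is relevant if it is used to set alarm thresholds.

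The gap can be large. Take the gamma model with $G=Q=1$, $R=0$, $\phi=0.8$ and $\psi=10$. The relation $E(Y^j)=E(\eps^j)E\{(\nu+\phi Y)^j\}$ gives an unconditional skewness of $2.56$, whereas the moment-matched gamma law has skewness $1.16$.

\section{Conclusion and outlook}
\label{sec:conclusion}

We have shown that non-negative linear autoregressions with independent multiplicative \ggc{} innovations have \ggc{} marginals, in all dimensions and for all lag orders. The condition on the innovations cannot be weakened if the conclusion is to hold for all coefficients, since $Y_{gt}=\nu_{gt}\eps_{gt}$ is a special case. For negative binomial counts the conclusions are approximate, with the error bound of Theorem \ref{thm:counts}.

Theorem \ref{thm:dag} is not tied to time series. The partition function of a directed polymer on a finite graph has the form $\sum_vc_vX_v$, so it is a \ggc{} for gamma, inverse gamma and lognormal weights, in every dimension and at every temperature. By (G1) this passes to distributional limits. One example is the continuum partition function of \citet{Alberts2014}, that is, the one-point law of the one-dimensional stochastic heat equation started from a point mass.

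Our proof multiplies one coordinate at a time by an independent variable, and so relies on conditional independence of the units. We do not know which forms of contemporaneous dependence preserve the result. It would also be useful to complement \eqref{eq:excess} by sharp bounds for exceedance probabilities.

\appendix

\section{Proofs}

\subsection{A lemma on complex gamma integrals}

For $\delta>0$ let $\HH_\delta=\{x\in\mathbb{C}:\re x>-\delta\}$. Powers and logarithms are principal values.

\begin{lemma}
\label{lem:key}
Let $f$ be holomorphic and zero-free on $\HH_\delta$ with $\re(-f'/f)\geq0$. For $\psi>0$ and $w\in\HH$ put
$$
I_\psi(g)=\int_0^\infty x^{\psi-1}e^{-wx}f(x)g(x)\,dx.
$$
Then $I_\psi(1)\neq0$. If $g$ is holomorphic on $\HH_\delta$ with $\re g\geq0$ and the integral converges absolutely, then $\re\{I_\psi(g)/I_\psi(1)\}\geq0$.
\end{lemma}

\noindent\textit{Proof.} Write $f_w(x)=e^{-wx}f(x)$ and $p=-f_w'/f_w$. Then $\re p\geq\re w>0$, so that
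\begin{equation}
|f_w(x+t)|\leq e^{-t\re w}|f_w(x)|,\qquad x\in\HH_\delta,\ t\geq0.
\label{eq:decay}
\end{equation}
In particular $I_\psi(g)$ converges for bounded $g$. The main step is the following claim.

\smallskip
\textit{If $g$ is bounded and holomorphic on $\HH_\delta$ and $\re g\geq c>0$, then $I_\psi(g)\neq0$.}
\smallskip

Suppose that $I_\psi(g)=0$ and define
$$
u(x)=\frac{1}{f_w(x)}\int_0^1t^{\psi-1}f_w(tx)g(tx)\,dt.
$$
This function is holomorphic on $\HH_\delta$, and $u(0)=g(0)/\psi$. On $\HH$ we have $x^\psi f_w(x)u(x)=\int_0^xy^{\psi-1}f_w(y)g(y)\,dy$. Differentiation gives
\begin{equation}
xu'(x)+\{\psi-xp(x)\}u(x)=g(x).
\label{eq:ode}
\end{equation}
Because $I_\psi(g)=0$, we also have for real $x>0$
$$
x^\psi f_w(x)u(x)=-\int_0^\infty(x+t)^{\psi-1}f_w(x+t)g(x+t)\,dt.
$$
By \eqref{eq:decay} the right-hand side is holomorphic on $\HH$, so the identity holds throughout $\HH$. If $x\in\HH$ and $|x|\geq1$, then $|x|\leq|x+t|\leq|x|(1+t)$ and hence $|x+t|^{\psi-1}\leq|x|^{\psi-1}(1+t)^\psi$. Together with \eqref{eq:decay} this yields
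\begin{equation}
|u(x)|\leq C/|x|,\qquad x\in\HH,\ |x|\geq1,
\label{eq:ubound}
\end{equation}
where $C$ denotes a finite constant which may change from line to line.

Let $h$ be a primitive of $u(x)/x$ on $\HH$. The function $h(x)-u(0)\log x$ extends holomorphically to $\HH_\delta$, so it is bounded on $\{x\in\HH:|x|\leq1\}$. Integrating \eqref{eq:ubound} along rays then shows that $h$ is bounded on $\{x\in\HH:|x|\geq1\}$. Choose $0<\eta<c/\psi$ and consider
$$
\Phi(s,\theta)=\re h(e^{s+i\theta})-\eta s+\eta\log\cos\theta,\qquad s\in\mathbb{R},\ |\theta|<\pi/2.
$$
Since $\re u(0)\geq c/\psi>\eta$, the two bounds on $h$ give
$$
\Phi(s,\theta)\leq C-\min\{\eta,\re u(0)-\eta\}\,|s|+\eta\log\cos\theta.
$$
Thus $\Phi$ attains its maximum at some interior point $(s,\theta)$. At $x=e^{s+i\theta}$ we have
$$
0=\partial_s\Phi=\re u-\eta,\qquad0=\partial_\theta\Phi=-\im u-\eta\tan\theta,\qquad0\geq\partial_s^2\Phi=\re(xu').
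$$
The first two equations say that $u=\eta e^{-i\theta}/\cos\theta$. Therefore $xu=\eta e^s/\cos\theta$ is real and positive. Taking real parts in \eqref{eq:ode}, we obtain
$$
\re g(x)=\re(xu')+\psi\eta-xu\re p(x)\leq\psi\eta<c.
$$
This contradiction proves the claim.

The choice $g=1$ gives $I_\psi(1)\neq0$. If $g$ is bounded with $\re g\geq0$, the claim applies to $g+b$ for every $b\in\HH$. Hence $I_\psi(g)/I_\psi(1)\neq-b$ for all such $b$, which is the assertion. For unbounded $g$ put $g_n=g/(1+g/n)$. Then $\re g_n\geq0$ and $|g_n|\leq\min(n,|g|)$, and dominated convergence completes the proof.

\subsection{Proof of Theorem \ref{thm:closure}}

(a) Laplace transforms are bounded by one on $\HH^n$. Under weak convergence they converge pointwise, hence locally uniformly and together with their derivatives. The limit is positive for real arguments, so it is zero-free by Hurwitz's theorem. The inequalities $\re m_i\geq0$ pass to the limit.

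(b) If all entries of $\mathbf{B}$ are positive, then $\mathbf{B}^\top\mathbf{z}\in\HH^n$ whenever all entries of $\mathbf{z}$ lie in $\HH$. The Laplace transform of $\mathbf{B}\mathbf{X}$ is $F(\mathbf{B}^\top\mathbf{z})$ and its vector of tilted means is $\mathbf{B}\mathbf{m}(\mathbf{B}^\top\mathbf{z})$, so $\mathbf{B}\mathbf{X}\in\PP$. Zero entries are covered by (a).

(c) First let $\eps$ be gamma with shape $\psi$ and scale one. Write $\mathbf{z}=(z_1,\mathbf{z}')$. The law with Laplace transform $F(z_1+\delta,\mathbf{z}')/F(\delta,\mathbf{0})$ belongs to $\PP$ and converges weakly to that of $\mathbf{X}$ as $\delta\to0$. By (a) it suffices to treat this tilted law. We may therefore assume that $E(X_1)<\infty$ and that the defining properties of $\PP$ hold on $\HH_\delta\times\HH^{n-1}$.

Fix $\mathbf{z}\in\HH^n$, and put $w=1/z_1$ and $f(x)=F(x,\mathbf{z}')$. Lemma \ref{lem:key} applies to $f$. The functions $f(x)m_i(x,\mathbf{z}')=-\partial_iF(x,\mathbf{z}')$ are bounded for $\re x\geq0$, by $E(X_1)$ if $i=1$ and by $1/\re z_i$ otherwise. For every bounded holomorphic function $b$ on $\HH$,
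\begin{equation}
E\{b(\eps z_1)\}=\frac{w^\psi}{\Gamma(\psi)}\int_0^\infty x^{\psi-1}e^{-wx}b(x)\,dx,
\label{eq:rotate}
\end{equation}
because both sides are holomorphic in $z_1\in\HH$ and agree for $z_1>0$.

The Laplace transform of $(\eps X_1,X_2,\dots,X_n)$ is $\tilde{F}(\mathbf{z})=E\{F(\eps z_1,\mathbf{z}')\}$. Denote its tilted means by $\tilde{m}_i$. By \eqref{eq:rotate} and Lemma \ref{lem:key},
$$
\tilde{F}(\mathbf{z})=\frac{w^\psi}{\Gamma(\psi)}I_\psi(1)\neq0.
$$
For $i\geq2$, applying \eqref{eq:rotate} to $b=-\partial_iF(\cdot,\mathbf{z}')$ gives $\tilde{m}_i(\mathbf{z})=I_\psi\{m_i(\cdot,\mathbf{z}')\}/I_\psi(1)$. This has non-negative real part by the lemma.

For $i=1$ we use $\partial/\partial z_1=-w^2\partial/\partial w$ and $\partial I_\psi(1)/\partial w=-I_{\psi+1}(1)$ to get
$$
\tilde{m}_1(\mathbf{z})=w\left\{\psi-w\frac{I_{\psi+1}(1)}{I_\psi(1)}\right\}.
$$
Integration by parts shows that
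$$
\psi I_\psi(1)=(w+M)I_{\psi+1}(1),\qquad M=\frac{I_{\psi+1}\{m_1(\cdot,\mathbf{z}')\}}{I_{\psi+1}(1)}.
$$
The lemma with shape $\psi+1$ gives $\re M\geq0$. Consequently
$$
\tilde{m}_1(\mathbf{z})=\frac{\psi wM}{w+M}=\psi\,\frac{|w|^2M+|M|^2w}{|w+M|^2}
$$
has non-negative real part. This proves (c) for a gamma variable of scale one.

Next let $\eps=\sum_{j=1}^Jb_j\gamma_j$ with $b_j>0$ and independent gamma variables $\gamma_j$ of scale one. Use (b) to replace the first coordinate by $J$ copies of it, multiply the $j$th copy by $\gamma_j$ for $j=1,\dots,J$ in turn, and use (b) again to form the weighted sum. A general \ggc{} is a weak limit of such sums, so (a) finishes the proof.

\subsection{Proof of Theorem \ref{thm:dag}}

Put $S=\sum_vc_vX_v$. Let $\gamma$ be gamma with shape $\alpha$ and scale one, independent of the $\eps_v$. Its tilted mean is $\alpha/(1+z)$, so $\gamma\in\PP$. Multiplying \eqref{eq:dag} by $\gamma$ gives
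$$
\gamma X_v=\eps_v\Big(\nu_v\gamma+\sum_{u<v}\phi_{vu}\,\gamma X_u\Big).
$$
The vector $(\gamma,\gamma X_1,\dots,\gamma X_v)$ therefore arises from $(\gamma,\gamma X_1,\dots,\gamma X_{v-1})$ by appending a non-negative linear combination and multiplying the new coordinate by the independent variable $\eps_v$. By Theorem \ref{thm:closure} and induction all these vectors lie in $\PP$, and so does $(\gamma,\gamma S)$.

The function $\LL(s)=E\{(1+sS)^{-\alpha}\}$ is holomorphic on $\mathbb{C}\setminus(-\infty,0]$ and extends the Laplace transform of $\gamma S$. For $z_0,z_1\in\HH$, the Laplace transform of $(\gamma,\gamma S)$ is
$$
E\{(1+z_0+z_1S)^{-\alpha}\}=(1+z_0)^{-\alpha}\,\LL\Big(\frac{z_1}{1+z_0}\Big).
$$
The argument of $1+z_0$ can be any number in $(-\pi/2,\pi/2)$, and $z_1\in\HH$ is arbitrary. So every $s\in\mathbb{C}\setminus(-\infty,0]$ has the form $z_1/(1+z_0)$, and $\LL$ has no zeros. With $m=-\LL'/\LL$, the condition on the second tilted mean reads
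$$
\re\left\{\frac{1}{1+z_0}\,m\Big(\frac{z_1}{1+z_0}\Big)\right\}\geq0.
$$
Fix $s$ with $\im s>0$. For $\theta<\pi/2$ close to $\pi/2$, choose $z_0\in\HH$ with $\arg(1+z_0)=-\theta$. Then $z_1=s(1+z_0)$ lies in $\HH$, and we obtain $\re\{e^{i\theta}m(s)\}\geq0$. Letting $\theta\to\pi/2$ gives $\im m(s)\leq0$. By (G3), $\gamma S$ is a \ggc. Finally $\gamma S/\alpha\to S$ in probability as $\alpha\to\infty$, so $S$ is a \ggc{} by (G1).

\subsection{Proof of Theorem \ref{thm:mpar} and Corollary \ref{cor:garch}}
\label{proof:mpar}

Regard every $\lambda_{gt}$ and every $Y_{gt}$ as a node $v$ with value $X_v$. Order the nodes by time, with the $\lambda$-nodes first within each time point. Equations \eqref{eq:mean}--\eqref{eq:response} then have the form \eqref{eq:dag}. A $\lambda$-node has innovation $1$. A $Y$-node has intercept $0$ and coefficient $1$ on its own $\lambda$-node. Fixed starting values can be absorbed into the intercepts. Case (a) thus follows from Theorem \ref{thm:dag}.

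For case (b), let $K_{vu}$ be the sum over all paths $u=u_0,u_1,\dots,u_l=v$ of $\prod_{i=1}^l\phi_{u_iu_{i-1}}\eps_{u_i}$, with $K_{vv}=1$. Let $X^{(n)}$ be the process with the same innovations and with value zero at all times $t\leq-n$. Then $X_v^{(n)}=\sum_uK_{vu}\nu_u$, summed over the $\lambda$-nodes later than $-n$. Let $B_n$ be the set of $\lambda$-nodes at times $-n+1,\dots,-n+\max(Q,R)$. By linearity, for $v$ later than $-n$,
$$
X_v=X_v^{(n)}+\sum_{u\in B_n}K_{vu}\zeta_u.
$$
Here $\zeta_u\in[0,X_u]$ is the part of the right-hand side of \eqref{eq:mean} that comes from times $t\leq-n$.

In particular $X_v^{(n)}\leq X_v<\infty$ for all $n$. The intercepts of the $\lambda$-nodes are bounded away from zero, so the sum of $K_{vu}$ over all $\lambda$-nodes $u$ is almost surely finite. Hence $\sum_{u\in B_n}K_{vu}\to0$ almost surely. By periodic stationarity $\max_{u\in B_n}X_u$ is bounded in probability. It follows that $X_v^{(n)}\to X_v$ in probability. Case (b) is now a consequence of case (a) and (G1), and the last assertion is (G4).

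For the corollary write $\eta_t=V_t^{1/2}\xi_t$, where $\xi_t$ is standard normal and $V_t$ is independent of it and either constant or inverse gamma. Then $\eps_t=V_t\xi_t^2$ is a \ggc, and Theorem \ref{thm:mpar} applies to $Y_t=r_t^2$ and $\lambda_t=\sigma_t^2$. The proof above shows that $\sigma_t^2$ is a function of earlier innovations. So $U=\sigma_t^2V_t$ is a \ggc{} by Theorem \ref{thm:dag}, and it is independent of $\xi_t$. The characteristic function of $r_t$ is $\LL_U(y^2/2)$, where $\LL_U$ is the Laplace transform of $U$. By (G4), for $0<b<1$ we have $\LL_U(s)=\LL_U(b^2s)\LL_b(s)$ with a Laplace transform $\LL_b$. Since $\LL_b(y^2/2)$ is a characteristic function, $r_t$ is self-decomposable.

\subsection{Proof of Theorem \ref{thm:approx}}

(a) By \eqref{eq:thorin}, $k_j(X)=(j-1)!\int\tau^{j-1}\rho(d\tau)$. Thus $\rho/\mu$ is a probability measure with mean $\bar\tau=\sigma^2/\mu$, and $X^*$ corresponds to $\mu\delta_{\bar\tau}$. Jensen's inequality gives $k_j(X)\geq(j-1)!\,\mu\bar\tau^{j-1}=k_j(X^*)$. Equality for $j=3$ forces $\rho=\mu\delta_{\bar\tau}$.

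(b) Let $A_s$ and $A^*_s$ be independent subordinators with $A_1\sim X$ and $A_1^*\sim X^*$. The first has drift $\rho(\{0\})$ and L\'evy density $y^{-1}\int_{(0,\infty)}\tau^{-1}e^{-y/\tau}\rho(d\tau)$. Let $T$ be the product of a standard uniform and an independent standard exponential variable. Using $\{h(x+y)-h(x)\}/y=\int_0^1h'(x+ty)\,dt$, the two generators can be written as
$$
\mathcal{A}h(x)=\int E\{h'(x+\tau T)\}\,\rho(d\tau),\qquad\mathcal{A}^*h(x)=\mu E\{h'(x+\bar\tau T)\}.
$$
Both functions are Lipschitz, and both subordinators have finite variance. By Dynkin's formula, $E\{h(A_s+A^*_t)\}$ therefore has the continuous partial derivatives $E\{\mathcal{A}h(A_s+A^*_t)\}$ and $E\{\mathcal{A}^*h(A_s+A^*_t)\}$. This gives
$$
E\{h(X)\}-E\{h(X^*)\}=\int_0^1E\{(\mathcal{A}h-\mathcal{A}^*h)(A_s+A^*_{1-s})\}\,ds.
$$
As $h'$ is convex, so is $\tau\mapsto E\{h'(x+\tau T)\}$. Jensen's inequality yields $\mathcal{A}h\geq\mathcal{A}^*h$, which proves the first assertion. The choice $h(x)=(x-u)_+^2$ gives $D(u)\geq0$. Since $\int_0^\infty(x-u)_+^2\,du=x^3/3$ and the first two moments agree, $\int_0^\infty D(u)\,du=\Delta/3$.

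(c) By Taylor's formula, $h(x)$ differs from a quadratic polynomial by $\frac12\int_0^\infty(x-u)_+^2h'''(u)\,du$. Hence $E\{h(X)\}-E\{h(X^*)\}=\frac12\int_0^\infty h'''(u)D(u)\,du$, and \eqref{eq:excess} gives the bound.

\subsection{Proof of Theorem \ref{thm:counts}}

(a) We construct the counts as $Y_{gt}=P_{gt}(\eps_{gt}\lambda_{gt})$. The $P_{gt}$ are independent unit rate Poisson processes, and the $\eps_{gt}$ are the gamma innovations that drive $\mathbf{Z}$. First start both processes from zero at time $-n$. We use the notation of Section \ref{proof:mpar}, with $u$ and $v=(g,t)$ now ranging over $Y$-nodes only. Conditioning on $\bm{\eps}$ means conditioning on all innovations.

Given $\bm{\eps}$, the variables $\xi_u=Y_u-\eps_u\lambda_u$ are martingale differences. Solving the linear recursion gives
$$
W_v=\eps_v\lambda_v=Z_v+\sum_{u<v}K_{vu}\xi_u,\qquad Y_v=W_v+\xi_v.
$$
Hence $E(W_v\mid\bm{\eps})=Z_v$ and $\Var(\xi_u\mid\bm{\eps})=E(W_u\mid\bm{\eps})=Z_u$. The product $K_{vu}Z_u$ collects those paths in $Z_v$ which pass through $u$, so it is at most $Z_v$. Therefore
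\begin{equation}
\Var(W_v\mid\bm{\eps})=\sum_{u<v}K_{vu}^2Z_u\leq Z_v\sum_{u<v}K_{vu}.
\label{eq:condvar}
\end{equation}
Each path contains distinct innovations of mean one. So $E(K_{vu})$ is the mean response at $v$ to one additional case at $u$, and $\sum_{u<v}E(K_{vu})\leq\varrho_v$. Keeping only the paths which start at the $\lambda$-node of some $u$ and continue to $u$ shows that $\varrho_v\min\nu_{gt}\leq\mu_v<\infty$.

Given $\bm{\eps}$, the reported count $\tilde{Y}_v$ is mixed Poisson with mixing variable $\pi_vW_v$. A Poisson mixture with mixing variable $\Lambda$ is within total variation distance $\Var(\Lambda)/E(\Lambda)$ of the Poisson law with mean $E(\Lambda)$ \citep[Theorem 1.C]{Barbour1992}. By \eqref{eq:condvar}, the conditional laws of $\tilde{Y}_v$ and $N_v$ are thus within distance $\pi_v\sum_{u<v}K_{vu}$. Averaging over $\bm{\eps}$ gives the first bound. Similarly $E\{(Y_v-Z_v)^2\mid\bm{\eps}\}\leq Z_v(1+\sum_{u<v}K_{vu})$, and the second bound follows from the Cauchy--Schwarz inequality.

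As $n\to\infty$, both $Y_v$ and $Z_v$ increase to their stationary versions, which have finite means. The two bounds pass to the limit.

We also record the convergence of variances mentioned in Section \ref{sec:application}. The variable $K_{vu}$ is independent of $Z_u$, so \eqref{eq:condvar} and monotone convergence give
$$
\Var(\tilde{Y}_v)-\Var(N_v)=\pi_v^2\sum_{u<v}\mu_uE(K_{vu}^2).
$$
The series converges if $E(Z_v^2)<\infty$, because $Z_v\geq\min\nu_{gt}\sum_{u<v}K_{vu}\eps_u$. If $\pi\bm{\nu}$ is fixed, so is $\pi\mu_u$, and the difference is of order $\pi$.

(b) By Theorem \ref{thm:mpar}, $\pi_vZ_v$ is infinitely divisible and has a unimodal density. A Poisson mixture inherits infinite divisibility from its mixing law, and it is unimodal if the mixing law has a unimodal density \citep{Holgate1970}.

(c) The variable $N_v^*$ is mixed Poisson with mixing variable $\pi_vX^*$, where $X^*$ is the gamma variable matched to $X=Z_v$. Let $h(x)$ be the mean of $e_j$ under the Poisson law with mean $\pi_vx$. The $l$th derivative of $h$ is $\pi_v^l$ times the Poisson mean of the $l$th forward difference of $e_j$. The second difference of $e_j$ is $2\cdot1\{k\geq j\}$, which is bounded and non-decreasing. So $h'$ is Lipschitz and convex, and Theorem \ref{thm:approx}(b) gives the inequality. Finally,
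$$
\sum_{j\geq0}e_j(k)=\tfrac13k(k-1)(k-2)+k(k-1).
$$
The factorial moments of a Poisson mixture are the moments of its mixing variable, so the differences sum to $\pi_v^3\Delta/3$.

{\footnotesize
\begin{thebibliography}{99}

\bibitem[Aarts et al.(2013)]{Aarts2013}
Aarts, G., Giudice, P. and Seiler, E. (2013). Localised distributions and criteria for correctness in complex Langevin dynamics. \textit{Annals of Physics}, 337:238--260.

\bibitem[Alberts et al.(2014)]{Alberts2014}
Alberts, T., Khanin, K. and Quastel, J. (2014). The intermediate disorder regime for directed polymers in dimension $1+1$. \textit{Annals of Probability}, 42:1212--1256.

\bibitem[Barbour et al.(1992)]{Barbour1992}
Barbour, A. D., Holst, L. and Janson, S. (1992). \textit{Poisson Approximation}. Oxford University Press.

\bibitem[Basrak et al.(2002)]{Basrak2002}
Basrak, B., Davis, R. A. and Mikosch, T. (2002). Regular variation of GARCH processes. \textit{Stochastic Processes and their Applications}, 99:95--115.

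\bibitem[Behme and Bondesson(2017)]{Behme2017}
Behme, A. and Bondesson, L. (2017). A class of scale mixtures of Gamma$(k)$-distributions that are generalized gamma convolutions. \textit{Bernoulli}, 23:773--787.

\bibitem[Bollerslev(1986)]{Bollerslev1986}
Bollerslev, T. (1986). Generalized autoregressive conditional heteroskedasticity. \textit{Journal of Econometrics}, 31:307--327.

\bibitem[Bondesson(1992)]{Bondesson1992}
Bondesson, L. (1992). \textit{Generalized Gamma Convolutions and Related Classes of Distributions and Densities}. Lecture Notes in Statistics 76. Springer.

\bibitem[Bondesson(2015)]{Bondesson2015}
Bondesson, L. (2015). A class of probability distributions that is closed with respect to addition as well as multiplication of independent random variables. \textit{Journal of Theoretical Probability}, 28:1063--1081.

\bibitem[Bougerol and Picard(1992)]{Bougerol1992}
Bougerol, P. and Picard, N. (1992). Stationarity of GARCH processes and of some nonnegative time series. \textit{Journal of Econometrics}, 52:115--127.

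\bibitem[Bracher and Held(2017)]{Bracher2017}
Bracher, J. and Held, L. (2017). Periodically stationary multivariate autoregressive models. arXiv:1707.04635.

\bibitem[Bracher and Held(2021)]{Bracher2021}
Bracher, J. and Held, L. (2021). A marginal moment matching approach for fitting endemic-epidemic models to underreported disease surveillance counts. \textit{Biometrics}, 77:1202--1214.

\bibitem[Denuit et al.(1998)]{Denuit1998}
Denuit, M., Lef\`evre, C. and Shaked, M. (1998). The $s$-convex orders among real random variables, with applications. \textit{Mathematical Inequalities and Applications}, 1:585--613.

\bibitem[DeSalvo(2026)]{DeSalvo2026}
DeSalvo, S. (2026). Stein's method for negative binomial and hyper-negative-binomial laws, with applications. arXiv:2611.00275.

\bibitem[Engle(2002)]{Engle2002}
Engle, R. (2002). New frontiers for ARCH models. \textit{Journal of Applied Econometrics}, 17:425--446.

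\bibitem[Furman et al.(2020)]{Furman2020}
Furman, E., Hackmann, D. and Kuznetsov, A. (2020). On log-normal convolutions: an analytical--numerical method with applications to economic capital determination. \textit{Insurance: Mathematics and Economics}, 90:120--134.

\bibitem[Heilmann and Lieb(1972)]{Heilmann1972}
Heilmann, O. J. and Lieb, E. H. (1972). Theory of monomer-dimer systems. \textit{Communications in Mathematical Physics}, 25:190--232.

\bibitem[Held et al.(2005)]{Held2005}
Held, L., H\"ohle, M. and Hofmann, M. (2005). A statistical framework for the analysis of multivariate infectious disease surveillance counts. \textit{Statistical Modelling}, 5:187--199.

\bibitem[Holgate(1970)]{Holgate1970}
Holgate, P. (1970). The modality of some compound Poisson distributions. \textit{Biometrika}, 57:666--667.

\bibitem[Kristiansen(1994)]{Kristiansen1994}
Kristiansen, G. K. (1994). A proof of Steutel's conjecture. \textit{Annals of Probability}, 22:442--452.

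\bibitem[Lieb and Sokal(1981)]{Lieb1981}
Lieb, E. H. and Sokal, A. D. (1981). A general Lee--Yang theorem for one-component and multicomponent ferromagnets. \textit{Communications in Mathematical Physics}, 80:153--179.

\bibitem[Parisi(1983)]{Parisi1983}
Parisi, G. (1983). On complex probabilities. \textit{Physics Letters B}, 131:393--395.

\bibitem[P\'erez-Abreu and Stelzer(2014)]{PerezAbreu2014}
P\'erez-Abreu, V. and Stelzer, R. (2014). Infinitely divisible multivariate and matrix Gamma distributions. \textit{Journal of Multivariate Analysis}, 130:155--175.

\bibitem[Sato(1999)]{Sato1999}
Sato, K. (1999). \textit{L\'evy Processes and Infinitely Divisible Distributions}. Cambridge University Press.

\bibitem[Sepp\"al\"ainen(2012)]{Seppalainen2012}
Sepp\"al\"ainen, T. (2012). Scaling for a one-dimensional directed polymer with boundary conditions. \textit{Annals of Probability}, 40:19--73.

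\bibitem[Thorin(1977)]{Thorin1977}
Thorin, O. (1977). On the infinite divisibility of the lognormal distribution. \textit{Scandinavian Actuarial Journal}, 1977:121--148.

\bibitem[Yamazato(1978)]{Yamazato1978}
Yamazato, M. (1978). Unimodality of infinitely divisible distribution functions of class $L$. \textit{Annals of Probability}, 6:523--531.

\end{thebibliography}}

\end{document}
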